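# Sharp Last-Iterate Oscillation of Randomly Reshuffled Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly reshuffled Adam (RR Adam) with a diminishing learning rate is known to reach gradient norm $O(1-\beta_2)$ along every trajectory. This is usually read as convergence to a neighborhood that shrinks as $\beta_2\to1$. We determine how far the guarantee extends from the best iterate to the last one. Under the standard assumptions it does not extend: on one fixed smooth coercive problem in $\mathbb R^3$, RR Adam can return to gradient norm $1$ forever, for every $\beta_2$ close to $1$. For objectives on $\mathbb R^d$ with $s>d\ge3$ derivatives, we show that the worst-case limiting oscillation of the loss is of order
$$(1-\beta_2)^q,\qquad q=\min\Big\{\frac{s-d}{s-2},\ \frac{s-d+1}{s}\Big\}.$$
The upper and lower bounds match up to constants, except for one logarithm at the transition $s=2d-2$. The exponent is strictly better than the exponent $(s-d)/(s-1)$ from the theory of biased gradient methods. The latter is exact for Adam when the data order is adversarial, so no trajectory-wise analysis can be sharp for RR Adam.

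## 1 Introduction

Consider the finite-sum problem
$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),$$
solved by Adam [11] with the components reshuffled in each epoch. Write $\delta=1-\beta_2$. Wang et al. [18] analyze this method with learning rate $\eta_1/\sqrt k$, under $(L_0,L_1)$-smoothness and affine noise variance. They prove that, for small $\delta$ and every sequence of permutations, the smallest gradient norm seen so far eventually becomes $O(\delta)$.

Two features of that theorem prompt this work. It controls the best iterate, whereas training returns the last one. It also treats a random order exactly like the worst order. We therefore ask:

*Does Adam stay near the stationary points that it reaches, and is anything lost by demanding a guarantee for every order?*

We measure the long-run behavior by
$$\mathrm{Osc}=\limsup_{t\to\infty}f(w_t)-\liminf_{t\to\infty}f(w_t),\qquad \mathrm{Rad}=\limsup_{t\to\infty}\|\nabla f(w_t)\|.$$

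**Our contribution.**

- We show that the minimum over iterates in [18] cannot be replaced by a limit superior. For each $d\ge3$ there is a fixed $C^{d-1}$ problem on which RR Adam can have $\mathrm{Rad}\ge1$ for all small $\delta$. This is impossible if $d\le2$ or if $f\in C^{d-1,1}$.
- For smoother objectives we find the exact exponent of $\mathrm{Osc}$ under random reshuffling. The upper bound rests on a new inequality of Sard type for Lipschitz perturbations of a gradient field. Two different constructions match its two regimes.
- We separate random from adversarial orders by a polynomial factor in $1/\delta$.

**Organization of this paper.** Sections 2 and 3 give the background and the setting. Section 4 states the results for RR Adam, and Section 5 explains the ideas behind them. Section 6 treats arbitrary orders. Sections 7 and 8 discuss scope and open problems. The appendices contain the proofs.

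## 2 Related works

**Convergence analysis for Adam.** Reddi et al. [13] give divergent examples, with the problem chosen after the hyperparameters. For a fixed problem and large $\beta_2$, best-iterate guarantees are known for RMSProp [14] and for Adam [18, 23, 24]. Dereich and Jentzen [7] introduce the vector field that governs Adam under independent sampling. Dereich, Jentzen and Kassing [8] prove that Adam tracks its flow, and point out that this flow need not be gradient-like. Appendix A is a reshuffled version of their averaging principle. These works do not determine $\mathrm{Osc}$ or $\mathrm{Rad}$ on general nonconvex problems.

**Biased gradient methods.** The closest result is due to Tadić and Doucet [17, Theorem 2.1]. For stochastic gradient search with a bias of size $\delta$ and an objective with $s>d$ derivatives, they prove $\mathrm{Osc}=O(\delta^{(s-d)/(s-1)})$ from Yomdin's quantitative Sard theorem [20]. Bolte et al. [4] treat semialgebraic objectives. Both works use only the size of the bias. Our improvement uses the fact that the bias of RR Adam is also an $O(\delta)$-Lipschitz function of the position.

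**Functions that vary along their critical sets.** Whitney [19] built a $C^{d-1}$ function that is nonconstant on an arc of critical points. Bates [2] showed that Sard's theorem holds in $C^{d-1,1}$. Functions of Whitney's type are known to give gradient flows noncritical chain-recurrent points [10], which matters for stochastic approximation [3]. Our Lemma C.3 is a finite-depth form of this classical construction, obtained through the extension theorem as in [9]. The new task in our lower bounds is to make unmodified Adam climb such a function under uniformly random permutations.

## 3 Preliminaries

**Notations.** Norms are Euclidean, and $\partial_l$ is the $l$-th partial derivative. For real $s>1$, let $k$ be the largest integer strictly below $s$. Then $\|f\|_s$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constant of the $k$-th derivative. For integer $s$ this is the $C^{s-1,1}$ norm. We write $\|f\|_{s,K}$ for the norm on a closed cube $K$. Positive constants $c,C$ may change from line to line.

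**Pseudocode.** Steps are numbered consecutively across epochs. Vector operations act coordinatewise.

> **Algorithm 1 (shuffled Adam).** Input $w_1,m_0,v_0$. For $t=1,2,\dots$:
> $$g_t=\nabla f_{i_t}(w_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,$$
> $$w_{t+1}=w_t-\eta_{\lceil t/n\rceil}\frac{m_t}{\sqrt{v_t}+\xi},\qquad \eta_k=\frac{\eta_1}{\sqrt k}.$$

The indices in each epoch of $n$ steps form a permutation. In *RR Adam* these permutations are independent and uniform. We always take $\beta_1^2<\beta_2<1$ and $\xi\ge0$. The vectors $m_0$ and $v_0\ge0$ are arbitrary and fixed, with $v_0>0$ if $\xi=0$.

**Assumptions.** The first two are those of [18].

**Assumption 3.1.** Each $f_i$ is nonnegative, and $\|\nabla f_i(w)-\nabla f_i(w')\|\le(L_0+L_1\|\nabla f_i(w)\|)\|w-w'\|$ whenever $\|w-w'\|\le1/L_1$.

**Assumption 3.2.** $\frac1n\sum_i\|\nabla f_i(w)\|^2\le D_1\|\nabla f(w)\|^2+D_0$ for all $w$.

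**Assumption 3.3.** With $\sigma_l(w)^2=\frac1n\sum_i(\partial_lf_i(w))^2$, we have $\sigma_l(w)+\xi\ge\underline\sigma>0$ for all $w$ and $l$.

Assumption 3.3 is automatic when $\xi>0$. Our examples satisfy it even when $\xi=0$.

The upper bounds concern runs that eventually stay in a cube $K$. By the *problem constants* we mean $d,n,s,K,L_0,L_1,D_0,D_1,\xi,1/\underline\sigma$, $\|f\|_{s,K}$ and $\max_i\sup_K\|\nabla f_i\|$.

For the lower bounds, we say that RR Adam **realizes** an event if both of the following hold.

1. From every initial point in some nonempty open set, the probability of the event tends to $1$ as $\eta_1\to0$.
2. For every $\eta_1>0$, the event has positive probability from every initial point in some nonempty open set.

## 4 The last iterate of RR Adam

We begin with the assumptions of [18] and no further smoothness.

**Theorem 4.1.** Let $d\ge3$ and $n=2d+1$. There is a finite sum satisfying Assumptions 3.1–3.3, whose components are $C^{d-1}$ and are strongly convex quadratics outside a ball, with the following property. For every $\beta_1\in[0,1)$ and $\xi\ge0$ there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$, RR Adam realizes the event
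$$\{\text{the iterates are bounded},\ \ \mathrm{Rad}\ge1,\ \ \mathrm{Osc}\ge1\}.$$

With more derivatives the oscillation does shrink. For integers $s>d\ge3$, put
$$q=\begin{cases}\dfrac{s-d}{s-2},& s\le2d-2,\\[2mm]\dfrac{s-d+1}{s},& s\ge2d-2.\end{cases}$$
This is the smaller of the two fractions.

**Theorem 4.2.** Let $s>d\ge3$ be integers, let Assumptions 3.1 and 3.3 hold, and let $\|f\|_{s,K}<\infty$. There are $C,\delta_0>0$, depending only on the problem constants, such that the following holds for all $\delta<\delta_0$ and $\eta_1>0$. Almost surely on the event that RR Adam eventually stays in $K$,
$$\mathrm{Osc}\le\begin{cases}C\delta^q,&s\ne2d-2,\\ C\delta^{1/2}\log(1/\delta),&s=2d-2.\end{cases}$$

**Theorem 4.3.** Fix integers $s>d\ge3$, $\beta_1\in[0,1)$ and $\xi\ge0$. There are $c>0$ and a cube $K$ with the following property. For every small $\delta$ there is a finite sum satisfying Assumptions 3.1–3.3, with problem constants bounded independently of $\delta$, on which RR Adam realizes the event
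$$\{\text{the iterates eventually stay in }K,\ \ \mathrm{Osc}\ge c\delta^q\}.$$

**Explanation for Theorem 4.1.** The problem is fixed before the hyperparameters. The theorem is consistent with [18]: Adam spends most of each cycle climbing through points with tiny gradients, and then falls down a steep slope. Reshuffled SGD with the same schedule has $\mathrm{Rad}=0$ on this problem, because the components have Lipschitz gradients and $\sum_k\eta_k^3<\infty$ [12].

**On the two regimes.** For $s<2d-2$, the worst problems have gradient noise that varies on a small spatial scale. For $s>2d-2$, the noise $f_i-f$ in our example is $C^\infty$ and independent of $\delta$. In this second regime the exponent therefore remains sharp if every component must be as smooth as $f$.

## 5 Proof sketch

**Stage I: averaging.** RR Adam tracks the flow $\dot w=-P(w)(\nabla f(w)+\delta b(w))$. Here $P$ is positive and diagonal, and $b$ is Lipschitz uniformly in $\delta$. Along this flow, the loss can rise only through the work $-\delta\int\langle b,dw\rangle$.

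**Stage II: the upper bound.** A Lipschitz field does work $O(\lambda^2)$ around a loop of length $\lambda$. The total work is thus controlled by the number of arcs of each size $\lambda$ in the trajectory. An arc either dissipates more than it can gain, or passes through many nearly stationary cells of width $h\asymp(\delta\lambda^2)^{1/s}$. We erase repeated visits to these cells, from the finest scale to the coarsest. At most $O(h^{1-d}/\lambda)$ arcs of the second kind survive. This gives
$$\mathrm{Osc}\lesssim\sum_{\lambda}\delta\lambda\,(\delta\lambda^2)^{-(d-1)/s},$$
summed over dyadic $\lambda$ between $\delta^{1/(s-2)}$ and $1$. The two ends of this geometric series give the two branches of $q$.

**Stage III: the lower bounds.** In dimension $d'$, a function with $\|W\|_s=O(1)$ can rise by $h^{s-d'}$ along a winding path on which its slope is $O(h^{s-1})$. We make Adam climb this ramp in two ways.

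- A *conveyor* aligns the bias with the path. Since the bias is Lipschitz, the available force is $\delta h$. We use $d'=d$ and $h^{s-1}\asymp\delta h$.
- A *screw* spends one dimension on a rotation driven by the bias. A thread of pitch $h$, cut into $f$, converts the torque $\delta$ into a force $\delta/h$. We use $d'=d-1$ and $h^{s-1}\asymp\delta/h$.

For Theorem 4.1 we place infinitely many disjoint conveyors along one ramp of infinite depth.

## 6 Comparison between random and adversarial orders

The guarantee of [18] holds for every order. The next theorem shows what a guarantee of that kind can give for the last iterate.

**Theorem 6.1.**

(a) Let $s\ge d\ge2$ be integers, let Assumptions 3.1 and 3.3 hold, and let $f$ be locally $C^{s-1,1}$. Consider all runs, with any order, that eventually stay in $K$. For small $\delta$ they satisfy
$$\mathrm{Osc}\le C\delta^{(s-d)/(s-1)},\qquad \mathrm{Rad}\le C\big(\delta+\sqrt{\mathrm{Osc}}\big),$$
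where $C$ depends only on the problem constants. Even when $s=d$, both quantities tend to $0$ as $\delta\to0$, uniformly over these runs.

(b) Fix integers $s>d\ge2$, $\beta_1\in[0,1)$ and $\xi\ge0$. For every small $\delta$ there are a problem satisfying Assumptions 3.1–3.3, with problem constants bounded independently of $\delta$, and an initial point, with the following property. For every small $\eta_1$, some order keeps the iterates in $K$ and gives $\mathrm{Osc}\ge c\delta^{(s-d)/(s-1)}$.

Part (a) adapts the argument of [17] to Adam. Part (b) uses the order as a control, in the spirit of data-ordering attacks [15].

**Finding 1.** The last-iterate neighborhood of bounded runs shrinks for every $C^{d-1,1}$ objective, but for $d\ge3$ not for every $C^{d-1}$ objective. Assumption 3.1 makes $f$ locally $C^{1,1}$. It therefore suffices when $d\le2$ (add a dummy coordinate if $d=1$), and it does not suffice when $d\ge3$.

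**Finding 2.** For all $s>d\ge3$ we have $q>(s-d)/(s-1)$. A bound on $\mathrm{Osc}$ that holds for every order must lose a power of $\delta$ on RR Adam. For $s>2d-2$ the loss is exactly one derivative: RR Adam at smoothness $s$ has the adversarial exponent of smoothness $s+1$.

## 7 Discussion

**What the upper bound uses.** Theorem 4.2 needs only that the averaged bias is a Lipschitz function of the position. Its proof also covers Adam with one fixed permutation. The central inequality, Proposition B.1, does not refer to Adam at all. An adversary does more harm because it can vary the bias abruptly along the trajectory.

**Limitations.** The results are asymptotic and worst-case, and the cycles in our examples are very slow. In Theorem 4.1 the bad initial points depend on the hyperparameters. In Theorems 4.3 and 6.1(b) the problem depends on $\delta$, within a fixed class. We claim sharp exponents for $\mathrm{Osc}$ only, and not for $\mathrm{Rad}$.

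## 8 Conclusions and future directions

The best-iterate guarantee for shuffled Adam extends to the last iterate only under a smoothness condition that depends on the dimension. Under that condition, random and adversarial orders have different sharp exponents. Three questions remain open: whether the logarithm at $s=2d-2$ is needed, what the exponent is for $s<2d-2$ when all components are as smooth as $f$, and what the sharp exponent of $\mathrm{Rad}$ is under random reshuffling.

## A The averaged dynamics

Throughout the appendices, $\delta\le1/(4n)$.

### A.1 Notations

Extend the order to $t\le0$ by arbitrary permutations. For $z\in\mathbb R^n$ let $\mu=\frac1n\sum_iz_i$ and $\sigma^2=\frac1n\sum_iz_i^2$. Define
$$A_{t,i}=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,1[i_{t-j}=i],\qquad p_{t,i}=\delta\sum_{j\ge0}\beta_2^j\,1[i_{t-j}=i],$$
$$M_t(z)=\sum_iA_{t,i}z_i,\qquad Q_t(z)=\sum_ip_{t,i}z_i^2,\qquad U_t(z)=\frac{M_t(z)}{\sqrt{Q_t(z)}+\xi}.$$
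Put $z^l(w)=(\partial_lf_i(w))_{i}$. Then $U_t(z^l(w))$ is the normalized update in coordinate $l$ when all gradients are evaluated at $w$.

Let $N_{t,i}$ be the sum of $1[i_u=i]-1/n$ over the steps $u\le t$ of the current epoch. It vanishes at the end of each epoch, so $N_{t,i}-N_{t-1,i}=1[i_t=i]-1/n$ for all $t$. Also $|N_{t,i}|\le1$. Summation by parts gives
$$p_{t,i}-\tfrac1n=\delta Y_{t,i},\qquad Y_{t,i}:=N_{t,i}-\delta\sum_{j\ge0}\beta_2^jN_{t-1-j,i},\tag{1}$$
$$A_{t,i}-\tfrac1n=(1-\beta_1)^2\sum_{j\ge0}\beta_1^j\,(N_{t,i}-N_{t-1-j,i}).\tag{2}$$
In particular $|Y_{t,i}|\le2$ and $\sigma^2/2\le Q_t\le3\sigma^2/2$.

### A.2 Auxiliary lemmas

**Lemma A.1.** We have
$$U_t(z)=\frac{M_t(z)+\delta b_t(z)}{\sigma+\xi},\qquad b_t(z)=-\frac{M_t(z)}{\sqrt{Q_t}+\xi}\cdot\frac{\sum_iY_{t,i}z_i^2}{\sqrt{Q_t}+\sigma}.\tag{3}$$
With $b_t(0)=0$, the function $b_t$ is Lipschitz with a constant depending only on $n$. The average of $M_t(z)$ over $\ell$ consecutive epochs is $\mu+O(\|z\|/\ell)$.

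*Proof.* Formula (3) follows from $Q_t-\sigma^2=\delta\sum_iY_{t,i}z_i^2$. The first factor of $b_t$ is $O(1)$ with gradient $O(1/\|z\|)$. The second is $O(\|z\|)$ with gradient $O(1)$. Hence $\nabla b_t=O(1)$ away from $0$. Finally, $A_{t,i}-1/n$ is a convex combination of the increments $N_{t-j,i}-N_{t-j-1,i}$, so its sums over $t$ telescope and are bounded by $2$. ∎

Let $\overline{\mathbb E}$ denote expectation over a two-sided sequence of independent uniform permutations, averaged over $t=1,\dots,n$. It is invariant under time shifts, and $\overline{\mathbb E}M_t=\mu$. Put $\bar b=\overline{\mathbb E}\,b_t$ and
$$b(w)=\big(\bar b(z^l(w))\big)_l,\qquad P(w)=\operatorname{diag}\frac1{\sigma_l(w)+\xi},\qquad X=\nabla f+\delta b,\qquad V=-PX.$$
On a cube $K$, the problem constants bound $P$, $P^{-1}$, $b$ and the Lipschitz constant of $b$.

Given an epoch $k_0$, define *windows* of $\ell_j=\lceil k_j^{1/4}\rceil$ epochs by $k_{j+1}=k_j+\ell_j$. Let $x_j$ be the iterate at the start of epoch $k_j$, and let $a_j=n\sum_{k_j\le k<k_{j+1}}\eta_k$. Then $a_j=O(\eta_1k_j^{-1/4})$ and $\sum_ja_j=\infty$.

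**Lemma A.2.** Fix the problem, $\beta_1,\beta_2,\xi$, a compact set $K$ and $\bar\eta>0$. The following statements are uniform in the initial point and in $\eta_1\le\bar\eta$.

(a) $\|w_{t+1}-w_t\|\le C\eta_{\lceil t/n\rceil}$.

(b) Uniformly over all orders, if $x_j\in K$, then as $k_j\to\infty$,
$$\frac{(x_{j+1}-x_j)_l}{a_j}=-\frac1{n\ell_j}\sum_{t\in\text{window }j}U_t(z^l(x_j))+o(1).$$

(c) For RR Adam and $\varepsilon>0$, consider the event
$$\|x_{j+1}-x_j-a_jV(x_j)\|\le\varepsilon a_j\quad\text{for all }j\ge0\text{ with }x_j\in K.\tag{4}$$
Its conditional probability given the epochs before $k_0$ tends to $1$ uniformly as $k_0\to\infty$.

*Proof.* (a) This is the usual bounded-update estimate. By Cauchy–Schwarz, coordinatewise,
$$|m_t|\le\beta_1^t|m_0|+\frac{1-\beta_1}{\sqrt{\delta(1-\beta_1^2/\beta_2)}}\sqrt{v_t}.$$
The first term is handled by $\xi>0$ or by $v_t\ge\beta_2^tv_0$.

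(b) By (a), $\|w_{t-u}-w_t\|\le Cu/\sqrt t\le C\sqrt u$ for $u<t$. Under Assumption 3.1, gradients grow at most exponentially with distance. So for $w_t$ in a fixed compact set,
$$\|\nabla f_i(w_{t-u})-\nabla f_i(w_t)\|\le Ce^{C\sqrt u}\,u/\sqrt t.$$
Summing against the geometric weights shows that $m_{t,l}-M_t(z^l(w_t))$ and $v_{t,l}-Q_t(z^l(w_t))$ are $O(t^{-1/2})$. The limiting denominators are bounded below by Assumption 3.3. Within a window, the iterate moves by $o(1)$ and the learning rate changes by a factor $1+o(1)$. This proves (b).

(c) Changing the order more than $u$ steps before $t$ changes $U_t$ by at most $C\max(\beta_1,\beta_2)^u$. Condition on the past of window $j$. The window average in (b) then has mean $-V_l(x_j)+O(1/\ell_j)$. Each of the $\ell_j$ independent permutations affects it by $O(1/\ell_j)$. By the bounded-differences inequality [5, Theorem 6.2], window $j$ violates (4) with probability at most $2d\exp(-c\varepsilon^2k_j^{1/4})$ once $k_0$ is large. The sum of these probabilities tends to $0$. ∎

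By (a), $\mathrm{Osc}$ and $\mathrm{Rad}$ of a bounded run can be computed along $(x_j)$. We call the piecewise linear curve through the $x_j$, spending time $a_j$ on its $j$-th edge, the *interpolated run*.

## B Proof of Theorem 4.2

### B.1 The ascent inequality

**Proposition B.1.** Let $s>d\ge3$ be integers, let $\|f\|_{s,K}\le L$, and let $b:K\to\mathbb R^d$ be $L$-Lipschitz with $\|b\|\le L$. Put $X=\nabla f+\delta b$ and fix $c_a\in(0,1]$. For each small $\delta$ there is $r>0$ with the following property. Suppose a Lipschitz curve $\gamma$ in $K$, from $x$ to $x'$, satisfies
$$\langle X(\gamma),\dot\gamma\rangle\le-c_a\|X(\gamma)\|\,\|\dot\gamma\|\quad\text{a.e. where }\|X(\gamma)\|>r.\tag{5}$$
Then $f(x')-f(x)\le C\delta^q$, with an extra factor $\log(1/\delta)$ if $s=2d-2$. The constant $C$ and the threshold on $\delta$ depend only on $d,s,K,L,c_a$.

By rescaling, we assume that $K$ has diameter $1$. For a curve parametrized by arclength, define its *dissipation* and its *defect* by
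$$E(\gamma)=\int\|X(\gamma)\|,\qquad D(\gamma)=\int\big(\langle X(\gamma),\dot\gamma\rangle+c_a\|X(\gamma)\|\big)_+.$$
Note that $D\le2E$. Every rectifiable curve from $x$ to $x'$ satisfies
$$f(x')-f(x)\le D(\gamma)-c_aE(\gamma)+\delta\Big|\int_\gamma\langle b,dw\rangle\Big|.\tag{6}$$
We will apply (6) to a modified curve with the same endpoints.

### B.2 Auxiliary lemmas

A *$\lambda$-arc* is a subarc whose endpoints are at distance at least $\lambda$. Arcs are *disjoint* if their parameter intervals have disjoint interiors. Let $\mathcal N_\lambda(\gamma)$ be the largest number of disjoint $\lambda$-arcs. The next estimate is in the style of Young [22].

**Lemma B.2.** For every rectifiable curve in $K$,
$$\Big|\int_\gamma\langle b,dw\rangle\Big|\le C+C\sum_{\lambda\in\{1,\frac12,\frac14,\dots\}}\lambda^2\mathcal N_\lambda(\gamma).$$

*Proof.* Let the partition $\mathcal P_0$ consist of the two endpoints. To obtain $\mathcal P_{j+1}$, scan each interval of $\mathcal P_j$ from the left. Insert a point whenever the curve first reaches distance $2^{-j-1}$ from the preceding partition point. This inserts at most $\mathcal N_{2^{-j-1}}$ points. On each interval of $\mathcal P_j$, the curve stays within $2^{-j}$ of its starting point.

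One insertion changes the integral along the inscribed polygon by the integral around a triangle of diameter at most $2^{1-j}$. Subtracting a constant vector from $b$ shows that this is $O(4^{-j})$. The integral for $\mathcal P_0$ is $O(1)$. The integral for $\mathcal P_j$ differs from that along $\gamma$ by $O(2^{-j}\operatorname{length}\gamma)$. Let $j\to\infty$. ∎

We use the following fact [21, Chapter 4]; see also [6]. Suppose a set of diameter at most $h$ in $\mathbb R^d$ is defined by a bounded number of polynomial inequalities of bounded degree. Then it has at most $C$ connected components, and any two points of a component are joined within it by a curve of length at most $Ch$. Here $C$ depends only on $d$ and the two bounds. The next lemma is Yomdin's polynomial approximation argument, applied to $X$.

**Lemma B.3.** Let $h\le1$ and $\delta h\le h^{s-1}$. The set $\Sigma_h=\{w\in K:\|X(w)\|\le h^{s-1}\}$ is a union of at most $Ch^{-d}$ compact sets of diameter at most $h$, called *$h$-cells*. Any two points of a cell are joined by a curve in $K$, called a *bridge*, of length at most $Ch$ and dissipation at most $Ch^s$.

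*Proof.* Divide $K$ into at most $Ch^{-d}$ cubes of diameter at most $h$. On one such cube, replace $\nabla f$ by its Taylor polynomial of degree $s-2$, and replace $b$ by its value at the center. This gives a polynomial field $\tilde X$ with $\|X-\tilde X\|\le C_1h^{s-1}$. The subset of the cube where $\|\tilde X\|\le(1+C_1)h^{s-1}$ contains the part of $\Sigma_h$ in the cube. On this subset $\|X\|\le(1+2C_1)h^{s-1}$. Take as cells the intersections of $\Sigma_h$ with its components. ∎

### B.3 Proof of Proposition B.1

Let $\Lambda\ge1$ be a constant, chosen at the end. Until then, no constant $C$ depends on $\Lambda$. Choose $\lambda_0=2^{-I}$ with $\Lambda\delta\le\lambda_0^{s-2}<2^{s-2}\Lambda\delta$. For $0\le i\le I$ put
$$\lambda_i=2^i\lambda_0,\qquad h_i=2^{2i/s}\lambda_0,\qquad \nu_i=\frac{h_i^{1-d}}{\lambda_i},\qquad T=\sum_{i=0}^I\nu_ih_i^s.$$
Then $\nu_i\ge1$, Lemma B.3 applies at each $h_i$, and
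$$h_i\le\lambda_i\le1,\qquad \Lambda\delta\lambda_i^2\le h_i^s,\qquad \sum_i h_i/\lambda_i\le C.\tag{7}$$
Set $r=h_0^{s-1}$.

**Step 1: removing the part where (5) says nothing.** Follow $\gamma$ until it first meets an $h_0$-cell that has not been used. Take a bridge to the last visit of $\gamma$ to this cell, mark the cell as used, and repeat. This inserts at most $Ch_0^{-d}=C\nu_0$ bridges. The retained pieces of $\gamma$ lie outside $\Sigma_{h_0}$, except at their endpoints. By (5) they have zero defect.

**Step 2: surgery at scale $i$.** We perform this step on the current curve for $i=0,1,\dots,I$, in that order.

Call a $\lambda_i$-arc *cheap* if its dissipation is at most $\lambda_ih_i^{s-1}/2$. The part of a cheap arc outside $\Sigma_{h_i}$ has length at most $\lambda_i/2$. Projecting onto its chord shows that the arc meets at least $\lambda_i/(2h_i)$ of the $h_i$-cells. This remains true when its initial point is omitted.

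Starting from the initial parameter $u$, repeat the following round until no cheap arc starts at or after $u$.

1. Among cheap arcs starting at or after $u$, choose one, $\mathcal A$, with the earliest final parameter $u'$. It exists by compactness.
2. Let $\mathcal F$ be the family of $h_i$-cells met by $\mathcal A$ after its initial parameter. Let $u''$ be the last parameter at which the curve lies in a cell of $\mathcal F$.
3. If $u''\le u'$, keep the segment $[u,u']$. Otherwise, keep this segment only up to a point of $\mathcal A$ in a cell that is visited at $u''$, and bridge to that visit.
4. Replace $u$ by $\max(u',u'')$.

Keep the remainder of the curve. The families $\mathcal F$ from different rounds are disjoint, so there are at most $Ch_i^{-d}\cdot2h_i/\lambda_i\le C\nu_i$ rounds.

By the choice of $u'$, no kept segment contains two disjoint cheap arcs. A new bridge has length at most $C\lambda_i$, so it contains at most $C$ disjoint $\lambda_i$-arcs. Each junction is interior to at most one arc of a disjoint family. The new curve therefore has at most $C\nu_i$ disjoint cheap $\lambda_i$-arcs.

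A later surgery, at scale $j>i$, keeps disjoint subarcs and inserts at most $C\nu_j$ bridges. It raises this count by at most $C\nu_j(1+h_j/\lambda_i)$.

**Step 3: accounting.** Let $\gamma^*$ be the final curve, and put $E=E(\gamma^*)$. Only bridges carry defect, so $D(\gamma^*)\le CT$.

A disjoint family contains at most $2E/(\lambda_ih_i^{s-1})$ $\lambda_i$-arcs that are not cheap. Hence
$$\mathcal N_{\lambda_i}(\gamma^*)\le\frac{2E}{\lambda_ih_i^{s-1}}+C\sum_{j\ge i}\nu_j\Big(1+\frac{h_j}{\lambda_i}\Big).$$
Since $\sum_{i\le j}(\lambda_i^2+\lambda_ih_j)\le C\lambda_j^2$, (7) gives
$$\delta\sum_{i=0}^I\lambda_i^2\mathcal N_{\lambda_i}(\gamma^*)\le\frac{2E}\Lambda\sum_i\frac{h_i}{\lambda_i}+C\sum_j\delta\lambda_j^2\nu_j\le\frac{CE}\Lambda+CT.$$

For the scales below $\lambda_0$, use $\mathcal N_\lambda\le\operatorname{length}(\gamma^*)/\lambda$. Off the bridges we have $\|X\|\ge\lambda_0^{s-1}$. Therefore
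$$\delta\sum_{\lambda<\lambda_0}\lambda^2\mathcal N_\lambda(\gamma^*)\le\delta\lambda_0\Big(\frac E{\lambda_0^{s-1}}+C\sum_j\nu_jh_j\Big)\le\frac E\Lambda+CT.$$

Now (6) and Lemma B.2 yield
$$f(x')-f(x)\le CT+C\delta+(C/\Lambda-c_a)E.$$
Choose $\Lambda$ so that the last term is nonpositive.

The sum $T$ is geometric with ratio $2^{(s-2d+2)/s}$. Its first term is $\lambda_0^{s-d}\asymp\delta^{(s-d)/(s-2)}$. Its last term is $h_I^{s-d+1}\asymp\delta^{(s-d+1)/s}$. It has $O(\log(1/\delta))$ terms. This proves the proposition. ∎

### B.4 Proof of the theorem

Let $p_-I\preceq P\preceq p_+I$ on $K$. Take $c_a=p_-/(4p_+)$, take $r$ from Proposition B.1, and put $\varepsilon=p_-r/4$. By Lemma A.2(c), almost surely (4) holds for some $k_0$.

Suppose the run eventually stays in $K$. Then the interpolated run eventually satisfies $\|\dot\gamma+P(\gamma)X(\gamma)\|\le2\varepsilon$. Where $\|X\|>r$, this gives $\langle X,\dot\gamma\rangle\le-p_-\|X\|^2/2$ and $\|\dot\gamma\|\le2p_+\|X\|$. So (5) holds. Apply Proposition B.1 from a late point where $f$ is close to its limit inferior to a later point where $f$ is close to its limit superior. ∎

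## C Proofs of Theorems 4.1 and 4.3

Index the $n=2d+1$ components by $0,\pm1,\dots,\pm d$. All our examples have the form
$$f_{\pm l}(w)=f(w)\pm w_l+\psi_l(w),\qquad f_0(w)=f(w)-2\sum_{l=1}^d\psi_l(w),\tag{8}$$
with compactly supported $\psi_l$. In (8), and in the screw construction below, subscripts on $w$ denote coordinates. The average of the components is $f$, and $\sigma_l^2\ge2/n$.

We specify $f$ near a fixed compact set. A fixed cutoff joins it to $\|w\|^2/2$ farther out, and an added constant makes all components nonnegative. Bounds on $\|f\|_2$ near that set and on $\|\psi_l\|_2$ then give Assumptions 3.1–3.3 with bounded constants. Constants in this appendix may depend on $d,s,\beta_1,\xi$, but not on $\delta$ or on the mesh $h$.

### C.1 Driving Adam around a tube

A *track* consists of an open set $\mathcal O$ and smooth maps $H:\mathcal O\to\mathbb R$ and $\Theta:\mathcal O\to\mathbb R/\ell\mathbb Z$, for some $\ell>0$. We require that $\mathcal T=\{H\le1\}$ be compact and that $\{H<1\}$ be nonempty. A run *circulates* if, for some $k_0$, all $x_j$ lie in $\mathcal T$ and the lift of $\Theta(x_j)$ to $\mathbb R$ tends to $+\infty$.

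**Lemma C.1.** Suppose that, for some $\kappa>0$,
$$\langle\nabla H,V\rangle<0\ \text{ on }\{H=1\},\tag{9}$$
$$\langle\nabla f-\kappa\nabla\Theta,V\rangle<0\ \text{ on }\mathcal T.\tag{10}$$
Then RR Adam realizes the event that the run circulates.

*Proof.* By compactness, both inequalities hold with a margin, and (9) holds near $\{H=1\}$. Take $\varepsilon$ small and $k_0$ large. A step obeying (4) then decreases $H$ when it starts near $\{H=1\}$, and otherwise it is too short to leave $\mathcal T$. It also lowers the lift of $f-\kappa\Theta$ by at least a fixed multiple of $a_j$. Since $f$ is bounded on $\mathcal T$, the run circulates whenever $x_0\in\mathcal T$ and (4) holds with $K=\mathcal T$.

Suppose the initial point lies in $\{H<1\}$. Choose $k_0$ so that (4) has probability as close to $1$ as desired for all $\eta_1\le1$. For small $\eta_1$, Lemma A.2(a) gives $x_0\in\mathcal T$.

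For arbitrary $\eta_1$, choose $k_0$ so that (4) has conditional probability at least $1/2$. Fix the permutations before epoch $k_0$; they occur with positive probability. The map from the initial point to $x_0$ is continuous and at bounded distance from the identity. By Brouwer's theorem it is onto. So the preimage of $\{H<1\}$ is a nonempty open set. ∎

The next lemma shows that the functions $\psi_l$ exert a force proportional to $(\partial_l\psi_l)_l$, which need not be a gradient field. Put $u_0=1/(10\sqrt n)$.

**Lemma C.2.** There is $c_*=c_*(n,\beta_1,\xi)>0$ such that, given $C_1$, the following holds for all small $\delta,\omega>0$. Put $\kappa=c_*\delta\omega$. Consider a point at which
$$\|\nabla f\|\le u_0,\qquad\|\nabla\Theta\|\le2,\qquad\partial_l\psi_l=\omega\,\partial_l\Theta,\qquad\|\nabla\psi_l\|\le C_1\omega\quad(1\le l\le d).$$

(a) Inequality (10) holds at this point if $\|\nabla f-\kappa\nabla\Theta\|\ge\kappa/4$.

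(b) Inequality (9) holds at this point if $\nabla f=g\nabla H+G$ with $g>0$ and $g\|\nabla H\|>2\|G\|+5\kappa$.

(c) $V_l=-\Phi(\partial_lf)+O(\delta\omega+\omega^2)$, where $\Phi$ is independent of $l$ and $\Phi'\ge c$ on $[-u_0,u_0]$.

*Proof.* We first find the limit of $\bar b$ as $\delta\to0$. The variables $N_{t,i}$ are centered, bounded and independent across epochs. So (1) gives $Y_{t,i}-N_{t,i}\to0$ in $L^2$. By (2) and shift invariance,
$$\kappa_0:=\overline{\mathbb E}[A_{t,i}N_{t,i}]=\tfrac12(1-\beta_1)^2\sum_{j\ge0}\beta_1^j\,\overline{\mathbb E}(N_{t,i}-N_{t-1-j,i})^2>0.$$
Since $\sum_{i'}A_{t,i'}=1$, symmetry gives $\overline{\mathbb E}[A_{t,i'}N_{t,i}]=-\kappa_0/(n-1)$ for $i'\ne i$. Substituting into (3),
$$\bar b(z)\ \longrightarrow\ -\frac{n\kappa_0}{n-1}\cdot\frac{\sum_iz_i^3-\mu\sum_iz_i^2}{2\sigma(\sigma+\xi)}\tag{11}$$
in $C^1$ on compact subsets of $\mathbb R^n\setminus\{0\}$. By (3), the second derivatives of $\bar b$ are bounded there uniformly in $\delta$. For each $\delta$, the function $\bar b$ is odd and symmetric in its arguments.

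Fix $l$ and write $u=\partial_lf$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. By (8),
$$z^l=z(u)+\sum_{k=1}^d(\partial_l\psi_k)\,\zeta_k,\qquad z(u)=u\mathbf 1+\mathbf e_{+l}-\mathbf e_{-l},\qquad\zeta_k=\mathbf e_{+k}+\mathbf e_{-k}-2\mathbf e_0.$$
Each $\zeta_k$ is orthogonal to $\mathbf 1$ and to $z(u)$. Hence $\sigma_l^2=u^2+2/n+O(\omega^2)$.

For $k\ne l$, the derivative of $\bar b$ at $z(u)$ along $\zeta_k$ vanishes by symmetry. Along $\zeta_l$, the quantities $\mu$ and $\sigma$ are stationary, while $\sum_iz_i^3$ has derivative $6$. By (11), the derivative of $\bar b$ along $\zeta_l$ tends to
$$-\frac{3n\kappa_0}{(n-1)\,\sigma(\sigma+\xi)},\qquad\sigma^2=u^2+2/n.$$
Let $-c_*$ be this value at $u=0$. For $|u|\le u_0$ it varies by a factor of at most $1.005$. So for small $\delta$,
$$X_l=u+\delta\bar b(z(u))-\kappa(1+\epsilon_l)\,\partial_l\Theta+O(\delta\omega^2),\qquad|\epsilon_l|\le0.01.\tag{12}$$

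This gives (c) with
$$\Phi(u)=\frac{u+\delta\bar b(z(u))}{\sqrt{u^2+2/n}+\xi},$$
because $u/(\sqrt{u^2+2/n}+\xi)$ has a positive derivative.

Oddness and symmetry give $\bar b(z(0))=0$, so $u+\delta\bar b(z(u))=(1+O(\delta))u$. Absorb this factor into $P$. For small $\delta$ and $\omega$, (12) becomes
$$V=-\tilde P(\nabla f-\kappa\nabla\Theta+e),\qquad\|e\|\le\kappa/10,$$
where $pI\preceq\tilde P\preceq2pI$ for some $p>0$. For any vectors $y,y'$ we have $\langle y,\tilde P(y+y')\rangle\ge p\|y\|(\|y\|-2\|y'\|)$. Taking $y=\nabla f-\kappa\nabla\Theta$ gives (a). Taking $y=g\nabla H$ gives (b). ∎

### C.2 Ramps and tubes

We use two classical facts.

*Whitney extension* [16, Chapter VI, Theorem 4]. Let $F\subset\mathbb R^{d'}$ be closed and $s>1$. Suppose $|W|\le A$ and $|W(y)-W(y')|\le A\|y-y'\|^s$ on $F$. Then $W$ has an extension with $\|W\|_s\le C(d',s)A$ whose derivatives of orders $1\le k<s$ vanish on $F$. In particular,
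$$\|\nabla W(y)\|\le CA\operatorname{dist}(y,F)^{s-1}.\tag{13}$$

*Hilbert order* [1]. The dyadic subcubes of $[0,1]^{d'}$ of each generation can be ordered so that consecutive cubes share a facet, the order refines that of the previous generation, and the first and last cubes contain $0$ and $e_1$.

Let $d'\ge2$, $\tau=2^{-d'/s}$ and $\lambda\in(0,1]$. Let $Z\subset[0,1]$ have $2^J$ points, labeled increasingly by binary words of length $J$. Assume that
$$\text{neighbors in }Z\text{ whose labels first differ in digit }j\text{ are at least }\lambda\tau^j\text{ apart.}\tag{14}$$
The labels identify $Z^{d'}$ with the dyadic cubes of generation $J$. List its points as $y^1,\dots,y^N$ in Hilbert order, where $N=2^{d'J}$.

Let $I_a=[y^a,y^{a+1}]$ for $1\le a<N$. Let the *legs* $I_0$ and $I_N$ be the rays from $y^1$ and $y^N$ in direction $-e_2$. We call $\bigcup_aI_a$ the *ramp path*. Obtain $F_a$ from $I_a$ by removing the open balls of radius $\lambda\tau^J/3$ about the vertices. Define $W=a/N$ on $F_a$.

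**Lemma C.3.** On $F=\bigcup_aF_a$ we have $|W(y)-W(y')|\le C\lambda^{-s}\|y-y'\|^s$.

*Proof.* Let $y\in F_a$ and $y'\in F_{a'}$. If $|a-a'|=1$, then $\|y-y'\|\ge\lambda\tau^J/3$, while the values differ by $1/N=\tau^{Js}$.

Let $|a-a'|\ge2$. Each $I_a$ is a product of points of $Z$, intervals between neighbors in $Z$, and possibly the ray $(-\infty,\min Z]$. The distance between two such factors is attained at points of $Z$. So $\operatorname{dist}(I_a,I_{a'})=\|y^k-y^{k'}\|$ for distinct vertices with $|a-a'|\le2|k-k'|$.

Let $j$ be the first generation in which these two vertices belong to different dyadic cubes. Then $|k-k'|/N\le2^{-d'(j-1)}=2^{d'}\tau^{js}$. By (14), $\|y^k-y^{k'}\|\ge\lambda\tau^j$. ∎

An *$h$-polygon* is a simple closed polygon made of edges of a product grid whose coordinate sets are $h$-separated.

**Corollary C.4.** Let $s>d'\ge2$ be integers. For every $h$ of the form $c2^{-J}$, there are an $h$-polygon $\Gamma\subset[0,1]\times[-3,1]\times[0,1]^{d'-2}$ of length at least $2$ and a function $W$ such that
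$$\|W\|_s\le C,\qquad\|\nabla W\|\le Ch^{s-1}\text{ within distance }h\text{ of }\Gamma,\qquad\max_\Gamma W-\min_\Gamma W\ge c'h^{s-d'}.$$

*Proof.* Take equality in (14), with $\lambda=c2^{-J(s-d')/s}$. The total length is $\sum_{j\le J}2^{j-1}\lambda\tau^j$, which is at most $1$ for small $c$. The smallest gap is $\lambda\tau^J=h$.

Cut the legs at $y_2=-1$, and adjoin the mirror image in this hyperplane, with the same values of $W$. This closes the path. Lemma C.3 persists, since reflecting one of two points on the same side does not reduce their distance. Extend $\lambda^sW$ by Whitney's theorem and use (13). The values on the two legs differ by $\lambda^s\asymp h^{s-d'}$. ∎

**Tube coordinates.** Fix $\rho\le1/10$ and an oriented $h$-polygon $\Gamma$. Round each corner within distance $\rho h$, using one fixed smooth planar template scaled by $h$. Nonadjacent edges are at least $h$ apart. Hence there is $\rho'\in(0,\rho]$, independent of $\Gamma$ and $h$, such that the nearest-point projection onto the rounded curve is smooth on its open $2\rho'h$-neighborhood $\mathcal O$.

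Let $H$ be the squared distance to the curve divided by $(\rho'h)^2$. Let $S$ be the circle-valued arclength coordinate of the projection. After decreasing $\rho'$, we have on $\mathcal O=\{H<4\}$:
$$\nabla H\perp\nabla S,\quad\|\nabla H\|\ge\frac{\sqrt H}h,\quad\tfrac12\le\|\nabla S\|\le2,\quad\|D^kH\|\le C_kh^{-k},\quad\|D^kS\|\le C_kh^{1-k}\ \ (k\ge1).\tag{15}$$
The constants are uniform because, up to rigid motion and scaling by $h$, the curve is locally a line or the template. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$.

The conveyors use rotated coordinates $y=Rw$, where $R$ is the reflection exchanging $e_1$ and $\mathbf 1/\sqrt d$. Its entries are $1/\sqrt d$, $-1/(d-\sqrt d)$ and $1-1/(d-\sqrt d)$. All of them are nonzero for $d\ge3$. The derivatives $\partial_l$ still refer to $w$.

**Lemma C.5.** Let $d\ge3$ and $\vartheta\in(0,1/4]$, and let $\Gamma$ be an $h$-polygon in the coordinates $y$. Build its tube with $\rho=\vartheta\min_{k,l}|R_{kl}|/7$. There are smooth functions $\Psi_l$, supported within $2\vartheta h$ of $\Gamma$, such that
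$$\|D^k\Psi_l\|\le C_kh^{1-k},\qquad\partial_l\Psi_l=\partial_lS\ \text{ on }\{H\le1\}.$$

*Proof.* Let $B=\chi(H)\nabla S$, extended by zero, and put
$$\Psi_l(w)=\int_0^{\vartheta h}B_l(w-ue_l)\,du.$$
The support and derivative bounds follow from (15). Also $\partial_l\Psi_l(w)=B_l(w)-B_l(w-\vartheta he_l)$. It remains to show that $w$ and $w-\vartheta he_l$ cannot both lie in $\mathcal O$.

A point of $\mathcal O$ has at least $d-1$ of its $y$-coordinates within $3\rho h$ of grid values. Since $d\ge3$, two such points have this property in a common coordinate $k$. Their difference in that coordinate has absolute value at most $6\rho h$ or at least $h-6\rho h$. But for our two points it equals $\vartheta h|R_{kl}|$, which lies in $[7\rho h,h/4]$. ∎

### C.3 Proof of Theorem 4.3

We give one construction for each exponent. Both work for all $s>d\ge3$.

**The conveyor.** Take $\Gamma$ and $W$ from Corollary C.4 with $d'=d$, in the coordinates $y=Rw$. Let $h$ be the smallest available value with $h^{s-2}\ge6c_*\delta$. Put $\omega=h$, so that $\kappa=c_*\delta h\asymp h^{s-1}$. With $\Psi_l$ from Lemma C.5 for $\vartheta=1/4$, set
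$$f=c_0W+h^s\chi(H)H,\qquad\psi_l=h\Psi_l.$$
Choose the constant $c_0>0$ so that $c_0\|\nabla W\|\le\kappa/4$ on the tube. By (15), the norms $\|f\|_s$ and $\|\psi_l\|_2$ are bounded.

Use the track $(H,\Theta)$ with $\Theta=S$. Lemma C.2 applies on $\mathcal T$ for small $\delta$.

- The component of $\nabla f-\kappa\nabla S$ along $\nabla S/\|\nabla S\|$ is at most $\kappa/4-\kappa/2$. This gives (10).
- On $\{H=1\}$ we have $h^s\|\nabla H\|\ge h^{s-1}\ge6\kappa$. This gives (9).

By Lemma C.1, RR Adam realizes circulation. A circulating run comes within $h$ of every point of $\Gamma$ infinitely often. Hence
$$\mathrm{Osc}\ge ch^{s-d}-Ch^s\ge c\,\delta^{(s-d)/(s-2)}.$$

**The screw.** Let $(r,\theta)$ be polar coordinates in the plane of the first two coordinates. Put
$$y=(r-10,w_3,\dots,w_d)\in\mathbb R^{d-1},\qquad\Theta=10\,\theta.$$
The Euclidean metric is $dy^2+r^2d\theta^2$. Take $\Gamma$ and $W$ from Corollary C.4 with $d'=d-1$, and regard $W,H,S$ as functions of $w$ through $y$. The tube lies in a fixed compact solid torus with $9\le r\le12$, on which $\|\nabla\Theta\|\le2$.

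Fix a smooth vector field $B$ on $\mathbb R^d$ that equals $\nabla\Theta$ on this torus. Let $\Psi_l$ be a primitive of $B_l$ in the $l$-th variable, multiplied by a cutoff equal to $1$ near the torus. Put $\psi_l=\omega\Psi_l$, where $\omega$ is a constant small enough for Lemma C.2. Then $\kappa=c_*\delta\omega\asymp\delta$.

Let $h$ be the smallest available value with $h^s\ge8\kappa$. Choose $\Omega\in[1/h,2/h]$ so that $\Omega$ times the length of the rounded curve is a multiple of $2\pi$. Then the phase $\varphi=\Omega S-\theta$ is well defined modulo $2\pi$. Set
$$\hat H=H+1-\cos\varphi,\qquad f=c_0W+h^s\chi(H)\hat H.$$
Choose the constant $c_0>0$ so that $c_0\|\nabla W\|\le\kappa/h$ on the tube. By (15), $\|f\|_s$ is bounded near the torus. We verify (9) and (10) for the track $(\hat H,\Theta)$ by Lemma C.2.

On $\{\hat H=1\}$ we have $\cos\varphi=H\in[0,1]$. The vectors $\nabla H,\nabla S,\nabla\theta$ are orthogonal, so
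$$\|\nabla\hat H\|^2\ge\frac H{h^2}+\frac{1-H^2}{4h^2}\ge\frac1{4h^2}.$$
Thus $h^s\|\nabla\hat H\|\ge4\kappa/h>2\kappa/h+5\kappa$ for small $h$. This gives (9).

For (10), consider the vector field along the thread,
$$\mathcal Z=\partial_\theta+\frac{\nabla S}{\Omega\|\nabla S\|^2},\qquad\|\mathcal Z\|\le14.$$
It annihilates $H$ and $\varphi$. Moreover $\mathcal Z\Theta=10$ and $|\mathcal Z(c_0W)|\le2h\cdot\kappa/h=2\kappa$. So $\|\nabla f-\kappa\nabla\Theta\|\ge8\kappa/14$ on $\{\hat H\le1\}$, which gives (10).

By Lemma C.1, RR Adam realizes circulation, and then $\theta\to+\infty$. On $\{\hat H\le1\}$ we have $\cos\varphi\ge0$. The steps tend to zero, so the lift of $\varphi$ eventually stays in one interval of length $\pi$. Therefore $S\to+\infty$, and $y$ comes within $h$ of every point of $\Gamma$ infinitely often. Hence
$$\mathrm{Osc}\ge ch^{s-d+1}-Ch^s\ge c\,\delta^{(s-d+1)/s}.$$

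Choosing the construction with the smaller exponent proves the theorem. ∎

### C.4 Proof of Theorem 4.1

We work in the coordinates $y=Rw$. Take $d'=d$ and $s=d-\frac13$. Then $\tau=2^{-d/s}<1/2$. Put $\lambda=1-2\tau$ and $h_J=\tau^J$.

**An infinite ramp.** Start from $[0,1]$ and repeatedly keep the two end subintervals of relative length $\tau$. Let $Z_J$ be the set of midpoints of the intervals of generation $J$. It is $h_J$-separated and satisfies (14). By Lemma C.3, the corresponding extensions $W_J$ satisfy $\|W_J\|_s\le C$. A subsequence converges locally in $C^1$ to a function $W$ with $\|W\|_s\le C$. In particular $W\in C^{d-1}$.

The Hilbert orders are nested. So for $J'\ge J$, every edge of the $J$-th ramp path is within $Ch_J$ of the edge of the $J'$-th path that joins the same two cubes. The same holds for the legs. Apply (13) to $W_{J'}$ and pass to the limit. Within distance $h_J$ of the $J$-th path, we obtain $\|\nabla W\|\le Ch_J^{s-1}$. Within distance $h_J$ of its two legs, $W$ differs from $0$ and from $1$, respectively, by at most $Ch_J^s$.

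**A cliff.** Cut the legs at $y_2=\min Z_J-2$, and join their ends by a straight *return edge* parallel to the $y_1$-axis. This gives an $h_J$-polygon $\Gamma_J$ in the grid with coordinate set $\hat Z_J=Z_J\cup\{\min Z_J-2\}$. Orient it by the Hilbert order, so that $y_1$ decreases along the return edge.

Let $\chi_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Let $\chi_2$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$. Put
$$\bar f=c_0\big[\chi_2(y_2)W(y)+(1-\chi_2(y_2))\chi_1(y_1)\big],\qquad c_0=\frac{u_0}{2\max\chi_1'}.$$
The *cliff* is the part of the tube around the return edge where $\frac13\le y_1\le\frac23$. There $\nabla\bar f=c_0\chi_1'(y_1)\mathbf 1/\sqrt d$. For large $J$, the rest of the tube of $\Gamma_J$ has $\|\nabla\bar f\|\le Ch_J^{d-4/3}$.

**Disjoint conveyors.** Apply Lemma C.5 to each $\Gamma_J$ with $\vartheta=\lambda/8$, obtaining $H_J$, $S_J$ and $\Psi_l^J$. Put $\omega_J=h_J^{d-5/3}$ and
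$$f=\bar f+\sum_J\omega_Jh_J\,\chi(H_J)H_J,\qquad\psi_l=\sum_J\omega_J\Psi_l^J.$$
The $J$-th terms have $C^{d-1}$ norm $O(h_J^{1/3})$, so both series converge in $C^{d-1}$. The resulting problem (8) depends only on $d$.

Each point of $Z_J$ is the center of a removed interval of length $\lambda h_J$, and these intervals are all disjoint. So the closed $\lambda h_J/4$-neighborhoods of the sets $\hat Z_J$ are disjoint for different $J$. A point within $2\vartheta h_J$ of $\Gamma_J$ has at least $d-1$ coordinates in the $J$-th neighborhood. Since $2(d-1)>d$, this cannot hold for two values of $J$. On the $J$-th tube, therefore, all other terms vanish together with their gradients.

**Circulation.** Fix $\beta_1$ and $\xi$. Let $\delta$ be small enough for Lemma C.2, with $6c_*\delta\le1$. Choose $J$ so large that $\omega_J\le\delta$ and that $\|\nabla\bar f\|\le\kappa/4$ on the tube off the cliff, where $\kappa=c_*\delta\omega_J$. This is possible because $h_J^{d-4/3}/\omega_J\to0$. For large $J$ we also have $\|\nabla f\|\le u_0$ on the tube. We drop the index $J$ and use the track $(H,S)$.

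Off the cliff, (9) and (10) follow as for the conveyor, since $\omega h\|\nabla H\|\ge\omega\ge6\kappa$ on $\{H=1\}$.

On the cliff, $\nabla S=-\mathbf 1/\sqrt d$ and $\langle\nabla f,\nabla S\rangle\le0$. So Lemma C.2(a) gives (10). Moreover $\sum_l\partial_lH=0$, and $\partial_lf=u+\omega h\,\partial_lH$ with $u$ independent of $l$. By Lemma C.2(c),
$$\begin{aligned}\langle\nabla H,V\rangle&=-\sum_l\partial_lH\,\big[\Phi(u+\omega h\,\partial_lH)-\Phi(u)\big]+O(\delta\omega\|\nabla H\|)\\&\le-c\,\omega h\|\nabla H\|^2+C\delta\omega\|\nabla H\|.\end{aligned}$$
On $\{H=1\}$ we have $h\|\nabla H\|\ge1$. So (9) holds for $\delta$ below a threshold independent of $J$.

By Lemma C.1, RR Adam realizes circulation. A circulating run is bounded and crosses the whole cliff infinitely often. For large $J$ this gives $\mathrm{Rad}\ge u_0/4$ and $\mathrm{Osc}\ge c_0/2$.

Finally, multiply all components by a constant, depending only on $d$, that makes both bounds at least $1$. This is equivalent to rescaling $\xi,m_0,v_0$, which were arbitrary. ∎

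## D Proof of Theorem 6.1

**Part (a).** By Lemmas A.1 and A.2(b), the interpolated run eventually satisfies $\|\dot\gamma+P\nabla f(\gamma)\|\le C\delta$, for every order. Put $r=C'\delta$ with $C'$ large. Wherever $\|\nabla f\|>r$,
$$\langle\nabla f,\dot\gamma\rangle\le-c\|\nabla f\|^2\qquad\text{and}\qquad\langle\nabla f,\dot\gamma\rangle\le-c\|\nabla f\|\,\|\dot\gamma\|.\tag{16}$$
Every level strictly between $\liminf f$ and $\limsup f$ is crossed upward at arbitrarily late times. By (16), this can happen only at points with $\|\nabla f\|\le r$. Hence
$$\mathrm{Osc}\le\operatorname{Leb}f\big(\{w\in K:\|\nabla f(w)\|\le r\}\big).$$

The proof of Lemma B.3 applies to $X=\nabla f$ for any integer $s\ge2$, with $h=r^{1/(s-1)}$. On each of the $Ch^{-d}$ cells, $f$ varies by at most $Ch^s$. So the measure is at most $Ch^{s-d}\le C\delta^{(s-d)/(s-1)}$.

As $r\downarrow0$, compactness shows that the measure decreases to that of the set of critical values of $f$ on $K$. Bates's theorem [2] states that the critical values of a real $C^{d-1,1}$ function on $\mathbb R^d$ have measure zero. This covers $s=d$.

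Since $f$ is bounded on $K$, (16) forces $\liminf\|\nabla f\|\le r$. Suppose $\mathrm{Rad}>4r$. Then infinitely often the gradient norm rises from $\mathrm{Rad}/4$ to $\mathrm{Rad}/2$ while staying above $\mathrm{Rad}/4$. Each such passage has length at least $c\,\mathrm{Rad}$, because $\nabla f$ is Lipschitz on $K$. By (16) it lowers $f$ by at least $c\,\mathrm{Rad}^2$. Thus $\mathrm{Rad}^2\le C\,\mathrm{Osc}$.

**Part (b).** Use (8) with $\psi_l=0$. Consider the $2^d$ permutations that put $+l$ and $-l$ in positions $2l-1$ and $2l$, in either order, and put $0$ last. Repeat one such permutation throughout a window. By Lemmas A.1 and A.2(b), and since $U_t$ forgets the past geometrically,
$$\frac{(x_{j+1}-x_j)_l}{a_j}=-\frac{\partial_lf+\delta b^\pm(z^l)}{\sigma_l+\xi}+o(1).\tag{17}$$
Here $b^\pm$ is the period average of $b_t$ for the periodic order, and the sign records which of $\pm l$ comes first.

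We evaluate $b^\pm$ where $\partial_lf=0$. Swapping the pair negates $M_t$ and preserves $Q_t$, so $b^-=-b^+$. Number the steps cyclically so that $+l$ occurs at $t=1$ and $-l$ at $t=2$. Put $R_t=N_{t,+l}+N_{t,-l}$. Then $\sum_{t=1}^nM_t=0$, and for $2\le t\le n$,
$$M_t=-\frac{(1-\beta_1)^2}{1-\beta_1^n}\beta_1^{t-2},\qquad R_t-R_1=1-\frac{2(t-1)}n.$$
As $\delta\to0$, (1) shows that $Y_{t,+l}+Y_{t,-l}$ tends to $R_t$ minus its period average. By (3), $b^+$ therefore tends to a positive multiple of
$$\sum_{j=1}^{n-1}\beta_1^{j-1}\Big(1-\frac{2j}n\Big)=\sum_{1\le j<n/2}\big(\beta_1^{j-1}-\beta_1^{n-j-1}\big)\Big(1-\frac{2j}n\Big)>0.$$

The functions $b^\pm$ are Lipschitz. So there is $c_1>0$ such that, wherever $\|\nabla f\|\le c_1\delta$, (17) lets us choose the direction of motion of each coordinate independently in every late window. Each coordinate then moves by at least $c\delta a_j$ and at most $Ca_j$.

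Take $\Gamma$ and $W$ from Corollary C.4 with $d'=d$ and $h^{s-1}\asymp\delta$. Put $f=c_0W$, with the constant $c_0$ so small that $\|\nabla f\|\le c_1\delta$ within distance $h$ of $\Gamma$. Place a cyclic list of waypoints on $\Gamma$, spaced at most $h'=h/(10\sqrt d)$ apart. Start at a waypoint. Choose $k_0$ large, and then $\eta_1$ so small that the first $k_0$ epochs, and each later window, move the iterate by less than $h'$.

In each window, move every coordinate toward the current waypoint. Switch to the next waypoint once all coordinates are within $h'$ of the current one. In one window, each coordinate error either decreases by at least $c\delta a_j$ or ends below $h'$. The run therefore stays within $h$ of $\Gamma$. Since $\sum_ja_j=\infty$, it reaches every waypoint infinitely often. Hence
$$\mathrm{Osc}\ge ch^{s-d}-Ch^s\ge c\,\delta^{(s-d)/(s-1)}.\qquad∎$$
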